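# How many outcome labels is the treatment–covariate table worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper measures, in outcome labels, the value of knowing the treatment–covariate distribution when estimating an average treatment effect. The data are $n$ complete records $(X,A,Y)$ and $m$ outcome-free records $(X,A)$. The covariate takes $d\ge2$ values, treatment and outcome are binary, and propensities lie in $[\epsilon,1-\epsilon]$ for a fixed $\epsilon\in(0,1/2)$. Put $b=\min\{1,d/((n+m)\log(en))\}$. For all $n$ above a threshold depending only on $\epsilon$, and uniformly in $m$ and $d$, an analyst who knows the table can give up

$$\asymp_\epsilon\ \min\{n,\ 1+n^{5/4}b+n^2b^2\}$$

labels before her minimax squared-error risk reaches that of an analyst who does not. The middle term is absent from the known rate $n^{-1}+b^2$. It comes from an interaction between minimax shrinkage and the bias caused by rare cells. With a binary covariate and $m=0$, the table is already worth order $n^{1/4}/\log n$ labels. Its value stays bounded exactly when $n+m\gtrsim dn^{5/4}/\log n$. We also show that the known-table minimax risk is exactly independent of $d$, and we compute it up to $O(n^{-2})$. For fixed $d$ and fixed sufficiently large $n$, that risk is approached at rate $1/m$.

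## 1 Introduction

Outcome-free records can stand in for knowledge of the treatment mechanism. The source paper [S] studies this substitution with $n$ labeled records, $m$ auxiliary records and a covariate with $d$ values. Under overlap at level $\epsilon$, it proves that the minimax risk for the average treatment effect (ATE) satisfies

$$R(n,m,d)\asymp_\epsilon \frac1n+b^2,\qquad b=\min\Big\{1,\frac{d}{(n+m)\log(en)}\Big\}.\tag{1}$$

It also proves, by compactness, that $R(n,m,d)$ converges as $m\to\infty$ to the risk $R^{\rm kn}(n,d)$ of an analyst who is given the law of $(X,A)$.

Neither statement says how good the substitute is. Once $b\ll n^{-1/2}$, both risks have order $1/n$, and a rate up to constants cannot separate them. We ask for their difference, and for the number of labels that this difference represents.

The main result answers this for fixed $\epsilon$, all $n\ge n_0(\epsilon)$, all $m\ge0$ and all $d\ge2$. Theorems 2 and 3 give

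$$c\,(bn^{-3/4}+b^2)\ \le\ R(n,m,d)-R^{\rm kn}(n,d)\ \le\ C\,(n^{-2}+bn^{-3/4}+b^2).\tag{2}$$

A risk change of order $n^{-2}$ corresponds to a bounded number of labels. So (2) determines the label value of the table up to constants in every regime (Theorem 4). Reading the price off (1) would suggest $b^2$, which is too small whenever $b\ll n^{-3/4}$.

The extra term has an informal explanation. A minimax estimator with known propensities shrinks toward zero, and its bias at the least favorable laws has order $n^{-3/4}$. Rare cells conceal a further shift of order $b$. Nature can align the two, and squaring their sum produces $bn^{-3/4}$.

The upper bound comes from an explicit estimator. Discarding even a small fixed fraction of the labels would swamp the quantity of interest. The estimator therefore uses no sample splitting, pilot stage or Poissonization.

The lower bound rests on an exact identity: $R^{\rm kn}(n,d)$ is the minimax risk of a two-parameter experiment (Theorem 1). We perturb a least favorable prior for that experiment with rare cells whose hidden effect points away from zero. Every error in the comparison is at most proportional to $b$, so the bound survives as $m\to\infty$. Combined with a plug-in upper bound, it gives the rate $1/m$ for the limit proved in [S] (Theorem 5).

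Section 2 discusses earlier work and Section 3 defines the experiments. Section 4 states the results, Section 5 explains the estimator, and Section 6 interprets the regimes. The appendices contain the proofs.

## 2 Related work

Hahn [1998] showed that knowing the propensity score leaves the ATE efficiency bound unchanged. Hirano, Imbens and Ridder [2003] showed that estimated weights can attain that bound. Robins and Ritov [1997] showed that the same knowledge is decisive when covariates are unrestricted. Ma et al. [2022] compare known and unknown behavior policies in bandits through a worst-case ratio of risks. We study the difference of two minimax risks, including regimes where their ratio tends to one.

For discrete covariates, Zeng et al. [2026] proved a lower bound of order $n^{-1}+d^2/(n\log n)^2$ when $m=0$ and $d\lesssim n\log n$. Tan and Syrgkanis [2026] report a matching upper bound, and [S] obtains (1) for every $m$. These results hold up to constant factors.

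Counting a risk difference in observations is the deficiency of Hodges and Lehmann [1970]. Minimax shrinkage for a binomial proportion is due to Hodges and Lehmann [1950], and second-order minimax theory was developed by Levit [1980] and Bickel [1981].

The closest second-order causal results concern designed experiments. Hull [2026] and Sudijono, Dobriban and Tchetgen Tchetgen [2026] reduce the joint choice of design and estimator to a small experiment. The latter authors obtain an $n^{-4/3}$ correction in finite populations and the superpopulation value $(1+\sqrt n)^{-2}$ under fair assignment. Our Theorem 1 agrees with that value up to $O(n^{-2})$ when one formally sets $\epsilon=1/2$.

| Work | Assignment mechanism | Auxiliary records | Guarantee |
|---|---|---|---|
| Zeng et al.; Tan and Syrgkanis | unknown | none | risk up to constants |
| [S] | unknown | $(X,A)$ | risk up to constants; limit in $m$ without a rate |
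| Sudijono et al. | chosen by the analyst | none | exact reduction; second-order expansion |
| This paper | known versus unknown | $(X,A)$ | exact reduction; order of the deficiency for large $n$ |

Several devices are borrowed. Random rounding to two endpoints comes from Hodges and Lehmann [1950], and we apply it to weights instead of outcomes. Chebyshev corrections indexed by small counts follow Wu and Yang [2019] and Ma et al. [2022], and our polynomial is the one used in [S]. The rare cells in our prior adapt the moment matching of Zeng et al. and the common-marginal construction of [S]. The new step in the converse couples those cells to an exactly least favorable prior.

## 3 Model and experiment

Fix $0<\epsilon<1/2$. The constants $c,C,n_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\epsilon$ unless stated otherwise. We write $\|\cdot\|$ for the $L^2$ norm and $(k)_r$ for a falling factorial. Put

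$$N=n+m,\qquad \ell_n=\log(en),\qquad b=\min\Big\{1,\frac d{N\ell_n}\Big\},$$

$$V=\frac1{4\epsilon(1-\epsilon)},\qquad \kappa=\frac12\sqrt{\epsilon^{-3}+(1-\epsilon)^{-3}}.$$

**Definition 1 (Model and target).** The class $\mathcal M_{d,\epsilon}$ consists of the laws $P$ on $[d]\times\{0,1\}^2$ with $P(A=1\mid X=x)\in[\epsilon,1-\epsilon]$ whenever $p_x=P(X=x)>0$. With $\mu_{ax}=\mathbb E[Y\mid X=x,A=a]$, the target is

$$\tau(P)=\sum_xp_x(\mu_{1x}-\mu_{0x}).$$

Under consistency and conditional exchangeability, this is the ATE.

**Assumption 1 (Sampling).** Records $1,\dots,N$ are independent draws from $P$. The pair $(X_i,A_i)$ is always observed, and $Y_i$ is observed for $i\le n$.

**Definition 2 (Risks).** $R(n,m,d)$ is the minimax mean-squared error for $\tau(P)$ over $\mathcal M_{d,\epsilon}$ under Assumption 1. $R^{\rm kn}(n,d)$ is the minimax risk for estimators that receive the $n$ labeled records and the exact law of $(X,A)$. In particular $R^{\rm kn}(0,d)=1$.

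**Definition 3 (Price and label value).** Set

$$\Delta(n,m,d)=R(n,m,d)-R^{\rm kn}(n,d),$$

$$D(n,m,d)=\min\{k\in\{0,\dots,n\}:\ R^{\rm kn}(n-k,d)\ge R(n,m,d)\}.$$

Thus $D$ counts the labels that must be taken from the informed analyst to erase her advantage.

**Definition 4 (Classes, signs and weights).** The class of a record is $J=(X,A)$. For $j=(x,a)$, write $\bar j=(x,1-a)$ and $s_j=P(J=j)$. Classes in empty cells are ignored. Set

$$Z=(2A-1)(2Y-1),\qquad W=\frac{s_J+s_{\bar J}}{2s_J},\qquad w_+=\frac1{2\epsilon},\qquad w_-=\frac1{2(1-\epsilon)}.$$

Direct calculation gives

$$w_-\le W\le w_+,\quad \mathbb EW=1,\quad \mathbb E[ZW]=\tau(P),\quad w_++w_-=2V,\quad w_+w_-=V.\tag{3}$$

**Definition 5 (Two-point experiment).** For $\theta=(\theta_+,\theta_-)\in[-1,1]^2$, let $Q_\theta$ be the following law of a pair $(Z,W^\circ)$. The weight $W^\circ$ equals $w_+$ with probability $\epsilon$ and $w_-$ otherwise. The sign $Z\in\{\pm1\}$ has conditional mean $\theta_\pm$ given $W^\circ=w_\pm$. Let $\rho_n$ be the minimax risk for

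$$\tau_\theta=(\theta_++\theta_-)/2=\mathbb E[ZW^\circ]$$

from $n$ independent draws. Note that $\mathbb E(W^\circ)^2=V$ and $\mathbb E(W^\circ)^4=\kappa^2/4$.

## 4 Main minimax results

The first theorem identifies the benchmark.

**Theorem 1 (Known-table risk).** For all $n\ge1$, $m\ge0$ and $d\ge2$,

$$R^{\rm kn}(n,d)=\rho_n\le R(n,m,d),\qquad \rho_n=\frac Vn-\frac{\kappa}{n^{3/2}}+O(n^{-2}).$$

The rule attaining $\rho_n$ uses the table only through the propensities. The results below therefore also measure the value of knowing the propensity score alone.

**Algorithm 1 (Shrinkage with corrected weights).** The inputs are a degree $1\le L\le M:=N-1$ and a number $\alpha\in(0,1]$.

1. With $T_L$ the Chebyshev polynomial, write
$$\Phi_L(z)=\frac{1-T_L(1-2z)}{2L^2z}=\sum_{k<L}c_{L,k}z^k .$$
Set $u(k)=c_{L,k}\,(M/(4L))^k\big/\binom Mk$ for $0\le k<L$, and $u(k)=0$ for $k\ge L$. Then $u(0)=1$.

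2. Let $N_j$ count class $j$ among all $N$ records. For a record $i$ in class $j$, set
$$\widehat W_i=\frac12+\frac{N_{\bar j}\{1-u(N_j)\}}{2N_j}.$$

3. Let $\psi_1,\psi_2$ be the affine functions with
$$\psi_1(w_\pm)=\frac{w_\pm(w_\pm-1)}{V-1},\qquad \psi_2(w_\pm)=\frac{2w_\pm^3}{\kappa}.$$
Let $\hat\beta$ be $n^{-1}\sum_{i\le n}Z_i\psi_1(\widehat W_i)$ clipped to $[-C_0,C_0]$, where $C_0=\max_\pm|\psi_1(w_\pm)|+|\psi_1'|(w_++1)$.

4. With $t=(1-\alpha)/\sqrt n$, return
$$\hat\tau=\frac1n\sum_{i\le n}\Big\{Z_i\widehat W_i-\hat\beta(\widehat W_i-1)-tZ_i\psi_2(\widehat W_i)\Big\}.$$

**Theorem 2 (Upper bound).** Let $n\ge n_0$, $m\ge0$ and $2\le d\le N\ell_n$. Take $L=\lceil\ell_n/25\rceil$ and $\alpha=\min\{1,C_1n^{-1/2}+bn^{3/4}\}$, with $C_1$ from Lemma 4. Then

$$\sup_{P\in\mathcal M_{d,\epsilon}}\mathbb E(\hat\tau-\tau(P))^2\le\frac Vn-\frac\kappa{n^{3/2}}+C(n^{-2}+bn^{-3/4}+b^2).$$

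Moreover, $\Delta(n,m,d)\le C(n^{-2}+bn^{-3/4}+b^2)$ for all $n\ge n_0$, $m\ge0$ and $d\ge2$.

The converse has no additive error.

**Theorem 3 (Converse).** For all $n\ge n_0$, $m\ge0$ and $d\ge2$,

$$\Delta(n,m,d)\ge c\,(bn^{-3/4}+b^2).$$

Together the two bounds determine the label value.

**Theorem 4 (Label value of the table).** For all $n\ge n_0$, $m\ge0$ and $d\ge2$,

$$D(n,m,d)\asymp\min\{n,\ 1+n^{5/4}b+n^2b^2\}.$$

In particular, along any sequences $m=m_n\ge0$ and $d=d_n\ge2$ with $n\to\infty$:

- (First-order equivalence.) $D=o(n)$ if and only if $N\ell_n/(dn^{1/2})\to\infty$.
- (Second-order equivalence.) $D=o(\sqrt n)$ if and only if $N\ell_n/(dn^{3/4})\to\infty$. This is also the exact condition for $R=V/n-\kappa n^{-3/2}+o(n^{-3/2})$.
- (Bounded deficiency.) $D=O(1)$ if and only if $dn^{5/4}=O(N\ell_n)$.

The last theorem of this section supplies the rate in [S, Theorem 5].

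**Theorem 5 (Rate of the known-table limit).** For all $n\ge n_0$, $m\ge0$ and $d\ge2$,

$$c\,bn^{-3/4}\le\Delta(n,m,d)\le Cn^2d/N.$$

Hence, for each fixed $n\ge n_0$, the price has exact order $\min\{1,d/N\}$, with constants depending on $n$ and $\epsilon$.

## 5 The shrinkage estimator

With $L=1$, the weights $\widehat W_i$ are ordinary empirical inverse propensities, divided by two. For larger $L$, the function $u$ changes only the weights of classes seen fewer than $L$ times. This reduces the worst-case bias from order $d/N$ to order $d/(NL)$.

The term $\hat\beta(\widehat W_i-1)$ is a control variate, since the true weights have mean one. It lowers the variance when outcome means move away from $1/2$. The last term spends that saving on shrinkage, which yields $-\kappa n^{-3/2}$.

The parameter $\alpha$ holds back part of the shrinkage. This costs order $\alpha n^{-3/2}$ and limits the damage from a bias $b$ to order $b^2/\alpha$. Balancing the two gives $bn^{-3/4}$.

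**Proof roadmap.** Appendix A compares every law with a two-point law and controls the estimated weights under fixed-size sampling. Appendix B analyzes the least favorable prior and its perturbation. Appendix C treats very large auxiliary samples. Appendix D assembles the theorems.

## 6 Interpretation and extensions

At $m=0$ and $n\ge n_0$, Theorem 4 reads

$$D(n,0,d)\asymp\min\Big\{n,\ \frac{dn^{1/4}}{\log n}+\frac{d^2}{\log^2n}\Big\}.$$

For a binary covariate, the risk has order $1/n$ at every $m$ [S, Theorem 7]. Even so, the table is worth an unbounded number of labels unless $m$ is at least of order $n^{5/4}/\log n$.

For fixed $d$, rare cells cause all of this growth.

**Theorem 6 (No rare cells).** Let $R_*(n,m,d)$ be the minimax risk over the laws in $\mathcal M_{d,\epsilon}$ whose occupied cells all have mass at least $2\log n/\{\epsilon(N-1)\}$. For $n\ge n_0$, $m\ge0$ and $d\ge2$,

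$$0\le R_*(n,m,d)-\rho_n\le C\Big(\frac1{n^2}+\frac d{nN}\Big).$$

Take $d=2$ and $m=0$. Allowing one cell to have mass $O(\log n/n)$ raises the price from $O(n^{-2})$ to order $n^{-7/4}/\log n$.

**Limitations and future work.** Overlap is fixed, and the proofs give a large threshold $n_0$. We do not identify the constant multiplying $bn^{-3/4}$. When $n\to\infty$ and $b=o(n^{-5/4})$, the label value is bounded, but the risk difference itself is only located between $cbn^{-3/4}$ and $C\min\{n^{-2},n^2d/N\}$. We expect the lower bound to be sharp there, but have not proved it.

# Appendices

## A Upper-bound ingredients

**Lemma 1 (Rounding).** Let $P\in\mathcal M_{d,\epsilon}$. Given $(Z,W)$, draw $W^\circ\in\{w_-,w_+\}$ with conditional mean $W$. Then $(Z,W^\circ)\sim Q_\theta$ for some $\theta$ with $\tau_\theta=\tau(P)$. The conditional variance of $W^\circ$ is $(w_+-W)(W-w_-)$.

*Proof.* By (3) the draw is possible, and $\mathbb EW^\circ=1=\epsilon w_++(1-\epsilon)w_-$. This forces $P(W^\circ=w_+)=\epsilon$. Also $\mathbb E[ZW^\circ]=\mathbb E[ZW]$. The variance formula holds for any variable on $\{w_-,w_+\}$ with mean $W$. ∎

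Define $\widehat W_i$ for every $i\le N$, and put

$$\delta_i=\widehat W_i-W_i,\qquad a=\mathbb E\big|\mathbb E[\delta_1\mid J_1]\big|,\qquad \eta=100^Ld/N,\qquad U(s)=\mathbb E\,u(\mathrm{Bin}(M,s)).$$

Let $K$ and $K'$ count the classes $J_1$ and $\bar J_1$ among records $2,\dots,N$. Set

$$I=K'\mathbf 1\{K<L\}+\mathbf 1\{K'<L\}.$$

**Lemma 2 (Weight errors).** For $N\ge3$ and $1\le L\le M$, we have $|u|\le6^L$ and

$$a=\frac12\sum_js_{\bar j}|U(s_j)|\le\frac{4d}{\epsilon ML},\qquad a+36^L\,\mathbb EI^2+\mathbb E\delta_1^2\le C\eta.$$

*Proof.* **1. The correction.** The coefficients of $T_L(1-2z)$ alternate in sign, so their absolute sum is $T_L(3)\le6^L$. Since $\binom Mk\ge(M/L)^k$ for $k\le L$, we get $|u|\le6^L$.

With $z=Ms/\{4L(1-s)\}$, the definition of $u$ gives $U(s)=(1-s)^M\Phi_L(z)$. For $z\ge0$,

$$|z\Phi_L(z)|\le\frac{\max(1,4z)^L}{L^2},\qquad (1-s)^{-M}=\Big(1+\frac{4Lz}M\Big)^M\ge(1+4z)^L .$$

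Because $s\le4Lz/M$, it follows that $s|U(s)|\le4/(ML)$.

**2. Bias.** Condition on $J_1=j$, and write $s=s_j$ and $s'=s_{\bar j}$. Overlap gives $\epsilon\le s'/s\le1/\epsilon$. The multinomial law satisfies

$$\mathbb E[(K')_r\,g(K)]=(M)_r\,s'^r\,\mathbb E\,g(\mathrm{Bin}(M-r,s)).\tag{4}$$

For $H\sim\mathrm{Bin}(M-1,s)$ and any $g$ with $g(0)=0$, we also have $Ms\,\mathbb E[g(H+1)/(H+1)]=\mathbb E\,g(\mathrm{Bin}(M,s))$. Taking $g=1-u$ gives

$$\mathbb E[\delta_1\mid J_1=j]=-\frac{s'}{2s}U(s).$$

Summing over at most $2d$ classes proves the formula and the bound for $a$.

**3. Small counts.** For $H\sim\mathrm{Bin}(N,s)$ and $1\le r\le3$,

$$(N)_rs^r\,P\{\mathrm{Bin}(N-r,s)<L\}=\mathbb E[(H)_r\mathbf 1\{H<L+r\}]\le(L+2)^3.$$

The same holds with $s'$ in place of $s$. Together with (4) and overlap, this gives $s\,\mathbb E[I^2\mid J_1=j]\le CL^3/N$. Hence $36^L\mathbb EI^2\le C\eta$.

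**4. Second moment.** We have

$$|\delta_1|\le\Big|\frac{K'}{K+1}-\frac{s'}s\Big|+6^LI.$$

Write $K'^2=(K')_2+K'$. For the two terms use, respectively,

$$\frac1{(K+1)^2}\le\frac1{(K+2)_2}+\frac3{(K+3)_3},\qquad \frac1{(K+1)^2}\le\frac2{(K+2)_2}.$$

For $H\sim\mathrm{Bin}(M',s)$, we have $\mathbb E[1/(H+r)_r]\le1/\{(M'+r)_rs^r\}$. So (4) yields

$$\mathbb E\frac{K'^2}{(K+1)^2}\le\frac{s'^2}{s^2}+\frac{3s'^2}{Ns^3}+\frac{2s'}{Ns^2},\qquad \mathbb E\frac{K'}{K+1}=\frac{s'}s\{1-(1-s)^M\}.$$

Since $(1-s)^M\le1/(Ns)$, the conditional mean of $(K'/(K+1)-s'/s)^2$ is at most $C/(Ns)$. Multiply by $s$ and sum over classes. ∎

The next lemma shows that estimating the weights from the same records adds almost no variance.

**Lemma 3 (Weighted means).** Let $n\ge3$, and let $f,g:\{\pm1\}\to\mathbb R$ be bounded by a constant depending only on $\epsilon$. Put

$$F=f(Z)W+g(Z),\qquad \widehat F=\frac1n\sum_{i\le n}\{f(Z_i)\widehat W_i+g(Z_i)\},$$

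$$h_j=\mathbb E[f(Z)\mid J=j],\qquad \bar h_j=\frac{h_j+h_{\bar j}}2,\qquad \zeta=h_JW-\bar h_J.$$

Then:

- (i) $|\mathbb E\widehat F-\mathbb EF|\le Ca$.
- (ii) $\widehat F=n^{-1}\sum_{i\le n}F_i-N^{-1}\sum_{i\le N}\zeta_i+r$, where $\mathbb E[\zeta\mid X]=0$ and $\mathbb Er^2\le C(a^2+\eta/n)$.
- (iii) $n\operatorname{Var}\widehat F\le\operatorname{Var}F+\operatorname{Var}g(Z)+C\eta$.

*Proof.* **1.** Given $J_1$, the variables $Z_1$ and $\delta_1$ are independent. Thus, for any bounded function $\varphi$,

$$|\mathbb E[\varphi(Z_1,J_1)\delta_1]|\le a\sup|\varphi|.\tag{5}$$

This proves (i). The identity $\mathbb E[\zeta\mid X]=0$ follows from the definition of $W$.

**2.** Because $u(0)=1$, summing class by class gives

$$\sum_{i\le N}h_{J_i}\widehat W_i=\sum_{i\le N}\bar h_{J_i}-G,\qquad G=\frac12\sum_jh_jN_{\bar j}\,u(N_j).\tag{6}$$

Let $G'$ be $G$ evaluated at the counts of records $2,\dots,N$, with the same function $u$. Then

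$$|G-G'|=\tfrac12\big|h_{J_1}K'\{u(K+1)-u(K)\}+h_{\bar J_1}u(K')\big|\le C6^LI.$$

The Efron–Stein inequality and Lemma 2 give the first bound below. The second holds for $|\varphi|\le C$, because $G'$ is independent of $J_1$ and $I\le I^2$:

$$\operatorname{Var}G\le CN\eta,\qquad |\operatorname{Cov}(\varphi(J_1),G)|\le C\eta.\tag{7}$$

**3.** By (6), the remainder in (ii) equals

$$\frac1n\sum_{i\le n}\{f(Z_i)-h_{J_i}\}\delta_i+\Big(\frac1n\sum_{i\le n}h_{J_i}\delta_i-\frac1N\sum_{i\le N}h_{J_i}\delta_i\Big)-\frac GN .$$

Given all classes, the first sum has independent centered terms, so its mean square is $O(\eta/n)$. The bracket is a contrast of exchangeable variables, and its mean square is

$$(1/n-1/N)\,\mathbb E[h_{J_1}^2\delta_1^2-h_{J_1}h_{J_2}\delta_1\delta_2]=O(\eta/n).$$

Finally, $G/N$ has mean $-\mathbb E[h_{J_1}\delta_1]=O(a)$ and variance $O(\eta/N)$. This proves (ii).

**4.** Put $\xi_i=f(Z_i)\widehat W_i+g(Z_i)$. With $g_j=\mathbb E[g(Z)\mid J=j]$, put $\xi_i'=h_{J_i}\widehat W_i+g_{J_i}$. The signs are independent given the classes, so

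$$n\operatorname{Var}\widehat F=\operatorname{Var}\xi_1+(n-1)\operatorname{Cov}(\xi_1',\xi_2').$$

By (5) and Lemma 2,

$$\operatorname{Var}\xi_1=\operatorname{Var}F+O(\eta),\qquad \operatorname{Var}\xi_1'=\operatorname{Var}(h_JW+g_J)+O(\eta).$$

Exchangeability, (6) and (7) then give

$$\begin{aligned}(N-1)\operatorname{Cov}(\xi_1',\xi_2')&=N^{-1}\operatorname{Var}\Big(\sum_{i\le N}\xi_i'\Big)-\operatorname{Var}\xi_1'\\&=\operatorname{Var}(\bar h_J+g_J)-\operatorname{Var}(\bar h_J+g_J+\zeta)+O(\eta)\\&=-\operatorname{Var}\zeta-2\operatorname{Cov}(g_J,\zeta)+O(\eta)\\&\le\operatorname{Var}g(Z)+C\eta .\end{aligned}$$

The third line uses that $\bar h_J$ is a function of $X$. Since $n\le N$, (iii) follows. ∎

**Lemma 4 (Risk at a fixed law).** There is a constant $C_1\ge1$ with the following property. For $n\ge n_0$, $1\le L\le M$, $C_1n^{-1/2}\le\alpha\le1$ and $P\in\mathcal M_{d,\epsilon}$,

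$$\mathbb E(\hat\tau-\tau(P))^2\le\frac Vn-\frac\kappa{n^{3/2}}+C\Big(\frac\alpha{n^{3/2}}+\frac{a^2}\alpha+\frac\eta n\Big).$$

*Proof.* Write $\tau=\tau(P)$, and set

$$\beta=\mathbb E[Z\psi_1(W)],\qquad \sigma=\mathbb E[Z\psi_2(W)],\qquad q=\tau^2+(V-1)\beta^2,$$

$$F=ZW-\beta(W-1)-tZ\psi_2(W)=f(Z)W+g(Z).$$

Here $f(Z)=(1-t\psi_2')Z-\beta$, $\operatorname{Var}g(Z)\le C/n$ and $\mathbb EF=\tau-t\sigma$.

**1. The rounded law.** Let $F^\circ$ be $F$ with $W^\circ$ from Lemma 1 in place of $W$. Rounding preserves $\tau$, $\beta$ and $\sigma$. Let $\Theta=\mathbb E[Z\mid W^\circ]$. Every function on two points is affine, and $\beta$ is the slope of the regression of $ZW^\circ$ on $W^\circ$. Hence

$$\Theta W^\circ=\tau+\beta(W^\circ-1),\qquad q=\mathbb E(\Theta W^\circ)^2.$$

In particular $\Theta^2\le Cq$. Cauchy–Schwarz gives $\sigma^2=(4/\kappa^2)\{\mathbb E[\Theta(W^\circ)^3]\}^2\le q$. Moreover,

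$$F^\circ-\tau=W^\circ(Z-\Theta)-\frac{2t}\kappa Z(W^\circ)^3.$$

Therefore

$$\operatorname{Var}F^\circ\le V-q-\frac{4t}\kappa\mathbb E[(W^\circ)^4(1-\Theta^2)]+Ct^2\le V-q-t\kappa+Ctq+Ct^2.\tag{8}$$

**2. The variance added by rounding.** Put

$$\varsigma=\mathbb E[(w_+-W)(W-w_-)]=V-\mathbb EW^2\le V-1,$$

$$\Omega=\operatorname{Var}F^\circ-\operatorname{Var}F=\mathbb E[f(Z)^2(w_+-W)(W-w_-)]\ge0.$$

For large $n$ we have $f(Z)^2\ge1/4-\beta^2$. Since $\beta^2\varsigma\le q$, this gives $\varsigma\le4(\Omega+q)$.

The function $\psi_1(w)(w-1)$ is quadratic, so rounding changes $\mathbb E[Z\psi_1(W)(W-1)]$ by at most $C\varsigma$. The rounded mean is $O(\sqrt q)$. Thus

$$|\operatorname{Cov}(Z\psi_1(W),W)|\le C(\sqrt q+\varsigma).\tag{9}$$

**3. Estimating $\beta$.** Let $\hat v=n^{-1}\sum_{i\le n}\widehat W_i-1$ and $\Pi=(\hat\beta-\beta)\hat v$, so that $\hat\tau=\widehat F-\Pi$. Put $\mathcal E=a^2+\eta/n+n^{-2}$. Lemma 3(ii) gives

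$$\widehat F-\tau=-t\sigma+\Lambda_0+r_0,\qquad \hat\beta-\beta=\Lambda_1+r_1,\qquad \hat v=\Lambda_2+r_2,\qquad \mathbb Er_k^2\le C\mathcal E,$$

where the $\Lambda_k$ are the centered linear parts. Clipping does not increase $|r_1|$, because $|\beta+\Lambda_1|\le C_0$.

Each $\Lambda_k$ is a sum of independent centered terms, one per record. The first $n$ terms are bounded by $C/n$ and the others by $C/N$. Hence

$$|\Lambda_k|\le C,\qquad \mathbb E\Lambda_k^4\le Cn^{-2},\qquad |\mathbb E\Lambda_0\Lambda_1\Lambda_2|\le Cn^{-2}.$$

From $\Pi=\Lambda_1\Lambda_2+r_1\Lambda_2+(\hat\beta-\beta)r_2$ we get $\mathbb E\Pi^2\le C\mathcal E$, and so $|\mathbb E[r_0\Pi]|\le C\mathcal E$. Hölder's inequality gives

$$\big|\mathbb E[(\Lambda_0-t\sigma)(r_1\Lambda_2+\Lambda_1r_2+r_1r_2)]\big|\le C(n^{-1}\mathcal E^{1/2}+\mathcal E)\le C\mathcal E.$$

Finally, $\Lambda_2=n^{-1}\sum_{i\le n}W_i-N^{-1}\sum_{i\le N}W_i$ is uncorrelated with any average over all $N$ records. So

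$$\mathbb E\Lambda_1\Lambda_2=(1/n-1/N)\operatorname{Cov}(Z\psi_1(W),W).$$

Combining these bounds with (9), $|\sigma|\le\sqrt q\le C$ and $\varsigma\le4(\Omega+q)$ yields

$$\mathbb E(\hat\tau-\tau)^2\le\mathbb E(\widehat F-\tau)^2+Cn^{-3/2}(q+\Omega)+C\mathcal E.$$

**4. Assembly.** By Lemma 3(i) and (iii),

$$\mathbb E(\widehat F-\tau)^2\le\frac{\operatorname{Var}F^\circ-\Omega}n+(t\sqrt q+Ca)^2+C\mathcal E.$$

For large $n$, the terms in $\Omega$ have a nonpositive sum. Using (8) and $t^2\le(1-\alpha)/n$,

$$\mathbb E(\hat\tau-\tau)^2\le\frac Vn-\frac{(1-\alpha)\kappa}{n^{3/2}}-\Big(\alpha-\frac{C'}{\sqrt n}\Big)\frac qn+Ca\sqrt{\frac qn}+C\mathcal E,$$

where $C'$ depends only on $\epsilon$. Take $C_1=\max\{1,2C'\}$. The two terms containing $q$ then sum to at most $Ca^2/\alpha$. Since $n^{-2}\le\alpha n^{-3/2}$, the lemma follows. ∎

## B Lower-bound ingredients

**Lemma 5 (Two-point lower bound).** For $n\ge n_0$, $\rho_n\ge V/n-\kappa n^{-3/2}-Cn^{-2}$.

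*Proof.* Consider the subfamily $\theta_\pm=yw_\pm$ with $|y|\le\epsilon$. Its target is $Vy$, and its Fisher information is

$$\mathcal I(y)=\mathbb E\frac{(W^\circ)^2}{1-y^2(W^\circ)^2}\le V+\frac{\kappa^2y^2}4+Cy^4.$$

Give $y$ the density proportional to $(1-y^2/\epsilon^2)^k$, with $k=\epsilon^2\kappa\sqrt n/4\ge2$. Beta integrals give

$$\mathbb Ey^2=\frac{\epsilon^2}{2k+3}\le\frac2{\kappa\sqrt n},\qquad \mathbb Ey^4\le \frac Cn.$$

They also give the Fisher information of the prior,

$$\mathcal I_0=\frac{k(2k+1)}{(k-1)\epsilon^2}=\frac{\kappa\sqrt n}2+O(1).$$

The van Trees inequality [Gill and Levit, 1995] bounds the Bayes risk below by

$$\frac{V^2}{n\,\mathbb E\mathcal I(y)+\mathcal I_0}\ge\frac{V^2}{nV+\kappa\sqrt n+C}.$$

Now apply $1/(1+x)\ge1-x$. ∎

The two-point experiment has a finite sample space and a compact parameter set. Its risk is continuous, and convex in the decision rule. By the minimax theorem it has a least favorable prior $\pi$, whose Bayes risk is exactly $\rho_n$. Let $\tau^\pi$ be the posterior mean of $\tau_\theta$ under $\pi$.

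**Lemma 6 (Bias under a least favorable prior).** For $n\ge n_0$, there is a continuous $g:\mathbb R\to[-1,1]$ such that, with $\theta\sim\pi$,

$$\Gamma:=\mathbb E[(\tau_\theta-\tau^\pi)\,g(\tau_\theta)]\ge cn^{-3/4}.$$

*Proof.* Let $H=n^{-1}\sum_iZ_iW_i^\circ$, whose risk is $(V-\tau_\theta^2)/n$. Orthogonality of the posterior mean gives

$$\frac{V-\mathbb E\tau_\theta^2}n=\rho_n+\|H-\tau^\pi\|^2.\tag{10}$$

By Lemma 5, $\mathbb E\tau_\theta^2\le Cn^{-1/2}$ and $\|H-\tau^\pi\|\le Cn^{-3/4}$. It follows that $\mathbb EH^2\le Cn^{-1/2}$. Boundedness of the summands gives $\mathbb E(H-\tau_\theta)^4\le Cn^{-2}$.

Let $g(y)$ be $y/r$ clipped to $[-1,1]$, and let $E=\{|\tau_\theta|\le r,\ |H|\le r\}$. Then $P(E^c)\le Cn^{-1/2}/r^2$. Since $g(H)$ is a function of the data,

$$\Gamma=\mathbb E[(\tau_\theta-\tau^\pi)\{g(\tau_\theta)-g(H)\}].$$

Split the first factor at $H$. The function $g$ is nondecreasing, $(1/r)$-Lipschitz and linear on $[-r,r]$, so

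$$r\Gamma\ge\mathbb E[(\tau_\theta-H)^2\mathbf 1_E]-\|H-\tau^\pi\|\,\|\tau_\theta-H\|\ge\rho_n-\frac{C\sqrt{P(E^c)}}n-Cn^{-5/4}.$$

Choose $r$ to be a large constant times $n^{-1/4}$. The right side is then at least $V/(2n)$ for large $n$. ∎

For the rest of this appendix and in the proof of Theorem 3, set

$$L=\lceil3\log_2n\rceil\ge4,\qquad B=\frac L{8N},\qquad \lambda_*=\frac B{3L^2},\qquad k=d-1.$$

**Lemma 7 (Moment certificate).** There is a finitely supported signed measure $\mu$ on $[\lambda_*,B/3]$, of total variation one, with

$$\int\lambda^r\,d\mu=0\quad(1\le r\le L),\qquad \int d\mu\ge\frac19.$$

*Proof.* Map $T_L$ affinely to the interval and take its $L+1$ extremal points. Let $l_0,\dots,l_L$ be the Lagrange weights that evaluate a polynomial of degree at most $L$ at zero. They sum to one and annihilate $\lambda,\dots,\lambda^L$.

The weights alternate in sign, as do the values of $T_L$ at the nodes. Therefore

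$$\sum_i|l_i|=T_L\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9.$$

Divide the weights by this sum. ∎

**Definition 6 (Rare-cell prior).** Assume $kB\le1$, and let $\chi=d\mu/d|\mu|\in\{\pm1\}$. Fix $\theta\in[-1,1]^2$ and $\gamma\in[-1,1]$. For each $x\le k$, independently draw a latent pair $(\lambda_x,\omega_x)$ from

$$|\mu|(d\lambda)\,\frac{1+\gamma\omega\chi(\lambda)}2,\qquad \omega\in\{\pm1\}.$$

Build a law $P$ as follows.

- Cell $x\le k$ has treated mass $\lambda_x$ and control mass $\lambda_x+(1-2\epsilon)\lambda_*$. Its outcome means are $\mu_{1x}=(1+\omega_x)/2$ and $\mu_{0x}=1/2$.
- Cell $d$ has the remaining mass and propensity $\epsilon$. Its outcome means are $\mu_{1d}=(1+\theta_+)/2$ and $\mu_{0d}=(1-\theta_-)/2$.

Write $\mathbb E_\gamma$ for expectation over the latent pairs and the data, with $\theta$ fixed.

Each rare cell has $p_x\le B$, and its propensity lies in $[1/(3-2\epsilon),1/2]\subset[\epsilon,1-\epsilon]$. So $P\in\mathcal M_{d,\epsilon}$. Put $\chi_x=\chi(\lambda_x)$. Lemma 7 gives

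$$\nu:=\tfrac12\mathbb E_0[p_x\chi_x]=\frac{(1-2\epsilon)\lambda_*}2\int d\mu\ \ge\ \frac{1-2\epsilon}{432NL}.\tag{11}$$

**Lemma 8 (One-cell comparison).** Let $\varphi$ be a function of the data with $|\varphi|\le1$. Fix a rare cell $x$ and condition on all other latent pairs. Then

$$|\mathbb E_0[\varphi\,\omega_x\chi_x]|\le\frac B{n^2},\qquad |\mathbb E_0[\varphi\,p_x\omega_x\chi_x]|\le\frac{B^2}{n^2}.$$

*Proof.* Define

$$\tilde\varphi=\tfrac12\big\{\mathbb E[\varphi\mid J_1,\dots,J_N,\ \omega_x=1]-\mathbb E[\varphi\mid J_1,\dots,J_N,\ \omega_x=-1]\big\}.$$

This function of the classes is bounded by one and does not involve $\lambda=\lambda_x$. It vanishes unless some labeled record has class $(x,1)$.

Let $P_\lambda$ be the class distribution, and split according to the first such record. After dividing the second expectation in the lemma by $B$, each expectation is a sum of $n$ terms

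$$\int\lambda\,v(\lambda)\,\mathbb E_{P_\lambda^{\otimes(N-1)}}[\varphi_i]\ d\mu(\lambda).\tag{12}$$

Here $|\varphi_i|\le1$, and $v$ is either $1$ or $p_x/B$. In both cases $v$ is affine and bounded by one on the support of $\mu$.

Write $P_\lambda=(1-B)P'+BP''_\lambda$. The law $P''_\lambda$ gives the two classes of cell $x$ their masses divided by $B$, and places the rest in cell $d$ with propensity $\epsilon$. It is affine in $\lambda$. The remainder $P'$ is free of $\lambda$, and it is a probability law because $kB\le1$.

Expand the $(N-1)$-fold product. Terms with at most $L-2$ factors $P''_\lambda$ make the integrand of (12) a polynomial of degree at most $L$ that vanishes at zero. They integrate to zero. The other terms have total weight

$$P\{\mathrm{Bin}(N-1,B)\ge L-1\}\le\Big(\frac{eL}{8(L-1)}\Big)^{L-1}\le2^{1-L}\le2n^{-3}.$$

Since $\lambda\le B/3$, the $n$ terms sum to at most $B/n^2$ in absolute value. ∎

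The next lemma moves $\gamma$ out of the data distribution and into the target.

**Lemma 9 (Transfer to a shifted target).** Put

$$S=\sum_{x\le k}p_x,\qquad \Psi=\frac12\sum_{x\le k}p_x\chi_x,\qquad \tau'=(1-S)\tau_\theta+\gamma\Psi+\frac12\sum_{x\le k}p_x\omega_x.$$

For every estimator $T$ with values in $[-1,1]$,

$$\mathbb E_\gamma(T-\tau(P))^2\ge\mathbb E_0(T-\tau')^2-7kB/n^2-4kB^2.$$

*Proof.* Write $\tau(P)=\tau_\theta+\sum_x\xi_x$ and $\tau'=\tau_\theta+\sum_x\xi_x'$, where

$$\xi_x=p_x(\omega_x/2-\tau_\theta),\qquad \xi_x'=\xi_x+\gamma p_x\chi_x/2.$$

Both variables are bounded by $2B$, and

$$\xi_x(1+\gamma\omega_x\chi_x)=\xi_x'-\gamma\tau_\theta\,p_x\omega_x\chi_x.\tag{13}$$

The law at $\gamma$ has density $\prod_x(1+\gamma\omega_x\chi_x)$ relative to the law at $0$. The factors are nonnegative, independent and have mean one. Remove them one at a time and apply Lemma 8. This gives

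$$|\mathbb E_\gamma\varphi-\mathbb E_0\varphi|\le kB/n^2\qquad\text{for }\varphi=T\text{ and }\varphi=T^2.$$

For $\mathbb E_\gamma[T\xi_x]$, remove the factors of the other cells in the same way. Then use (13) and the second bound of Lemma 8:

$$|\mathbb E_\gamma[T\xi_x]-\mathbb E_0[T\xi_x']|\le\frac{2B\,(k-1)B}{n^2}+\frac{B^2}{n^2}\le\frac{2B}{n^2}.$$

By (13), $\mathbb E_\gamma\xi_x=\mathbb E_0\xi_x'$. Independence across cells therefore gives

$$\mathbb E_\gamma\tau(P)^2-\mathbb E_0\tau'^2=k(\operatorname{Var}_\gamma\xi_1-\operatorname{Var}_0\xi_1')\ge-4kB^2.$$

Expand the two squares in the lemma and add these errors. ∎

## C Comparison with the known-table rule

Let $T^*$ be a minimax rule for the two-point experiment, with values in $[-1,1]$. For each of the four atoms $y=(z',w_\pm)$ and each real $w$, set

$$\mathsf k_y(z,w)=\mathbf 1\{z=z'\}\,\frac{w-w_\mp}{w_\pm-w_\mp}.$$

These four numbers sum to one. For $w\in[w_-,w_+]$ they are the rounding probabilities of Lemma 1. Define

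$$T^\circ=\sum_{y_1,\dots,y_n}T^*(y_1,\dots,y_n)\prod_{i\le n}\mathsf k_{y_i}(Z_i,W_i).$$

Lemma 1 and Jensen's inequality give

$$\mathbb E(T^\circ-\tau(P))^2\le\rho_n\qquad\text{for every }P\in\mathcal M_{d,\epsilon}.\tag{14}$$

**Lemma 10 (Independent plug-in).** For all $n\ge1$, $m\ge0$ and $d\ge2$, $R(n,m,d)\le\rho_n+Cn^2d/N$.

*Proof.* Since $R\le1$, we may assume $m\ge2n$. Give each labeled record its own block of $m'=\lfloor m/n\rfloor$ auxiliary records. Compute a weight $\widetilde W_i$ from record $i$ and its block, using steps 1 and 2 of Algorithm 1 with $L=1$. The pairs $(Z_i,\widetilde W_i)$ are independent and identically distributed. Let $\widetilde T$ be $T^\circ$ with these weights in place of the true ones.

Define two $4\times4$ matrices by

$$\mathsf A_{yy'}=\mathbb E[(\mathsf k_y\mathsf k_{y'})(Z_1,\widetilde W_1)],\qquad \mathsf A^\circ_{yy'}=\mathbb E[(\mathsf k_y\mathsf k_{y'})(Z_1,W_1)].$$

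The entries of $\mathsf A^\circ$ are nonnegative and sum to one. Each integrand is quadratic in the weight. So Lemma 2 and (5), applied with $m'+1$ records, give

$$x:=\sum_{y,y'}|\mathsf A_{yy'}-\mathsf A^\circ_{yy'}|\le\frac{Cd}{m'}\le\frac{Cnd}N.$$

Because the $\mathsf k_y$ sum to one,

$$\mathbb E(\widetilde T-\tau)^2=\sum_{\mathbf y,\mathbf y'}\{T^*(\mathbf y)-\tau\}\{T^*(\mathbf y')-\tau\}\prod_{i\le n}\mathsf A_{y_iy_i'}.$$

The same formula holds for $T^\circ$ with $\mathsf A^\circ$. The two risks therefore differ by at most $4\{(1+x)^n-1\}$. If $nx\le1$, this is at most $8nx$, and (14) finishes the proof. If $nx>1$, use $R\le1$. ∎

## D Proofs of the main results

**Proof of Theorem 1.** Inequality (14) gives $R^{\rm kn}\le\rho_n$. Next restrict the model to one fixed occupied cell with propensity $\epsilon$. The labeled records then form the two-point experiment. The table is constant on this subfamily, and the auxiliary records are independent of the labeled records with a law free of $\theta$. Hence both $R^{\rm kn}$ and $R$ are at least $\rho_n$.

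Lemma 5 is the lower half of the expansion. For the upper half, apply Lemma 4 with $d=2$, $L=1$ and $\alpha=C_1/\sqrt n$. As $m\to\infty$, both $a$ and $\eta$ tend to zero uniformly in $P$. Since $\rho_n\le R(n,m,2)$ for every $m$, the upper half follows. Enlarging the constant covers $n<n_0$. ∎

**Proof of Theorem 2.** For $L=\lceil\ell_n/25\rceil$ we have $100^L\le Cn^{1/5}$. If $d\le N\ell_n$, Lemma 2 gives

$$a\le Cb,\qquad \eta/n\le Cb\,\ell_nn^{-4/5}\le Cbn^{-3/4}.$$

The chosen $\alpha$ satisfies

$$\alpha n^{-3/2}\le C_1n^{-2}+bn^{-3/4},\qquad b^2/\alpha\le b^2+bn^{-3/4}.$$

Lemma 4 now gives the risk bound, and Theorem 1 turns it into the bound on $\Delta$. If $d>N\ell_n$, then $b=1$ and $\Delta\le1$. ∎

**Proof of Theorem 3.**

**1. Large $b$.** We use [S, Theorem 3] here and nowhere else. It gives a constant $c_0>0$, depending only on $\epsilon$, such that

$$R(n,m,d)\ge c_0\min\Big\{1,\ \frac1n+\frac{d^2}{N^2\ell_n^2}\Big\}\qquad(n\ge1,\ m\ge0,\ d\ge2).$$

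Thus $R\ge c_0b^2$, while $\rho_n\le V/n$ by (10). If $b^2\ge2V/(c_0n)$, then $\Delta\ge c_0b^2/2$. In this case $bn^{-3/4}\le b^2$ for large $n$, which proves the claim.

**2. The prior for small $b$.** Otherwise, for large $n$, we have $b=d/(N\ell_n)\le Cn^{-1/2}$. By (11) and the choice of $B$,

$$k\nu\ge cb,\qquad kB\le Cb\ell_n^2,\qquad B\le C\ell_n/n.\tag{15}$$

So $kB\le1$ and $(kB)^2\le k\nu$ for $n\ge n_0$.

Draw $\theta\sim\pi$ and an independent fair sign $\upsilon$. With $g$ from Lemma 6, put

$$\gamma=\frac{g(\tau_\theta)+\upsilon}2.$$

Generate $P$ by Definition 6. Clipping an estimator to $[-1,1]$ cannot increase its risk. Averaging Lemma 9 over $(\theta,\gamma)$ therefore gives

$$R\ge\inf_T\mathbb E(T-\tau')^2-7kB/n^2-4kB^2.\tag{16}$$

In this expectation, the latent pairs are independent of $(\theta,\gamma)$.

**3. Reduction to the two-point experiment.** Condition on the latent pairs. The data can be generated from a sample $\mathcal S$ of $n$ draws from $Q_\theta$ and independent randomness. To do so, send each labeled record to a rare cell or to cell $d$ with the now known probabilities. If it goes to cell $d$, use its draw from $\mathcal S$. Rare-cell records and auxiliary records do not depend on $(\theta,\gamma)$.

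The conditional risk in (16) is therefore at least

$$\mathbb E\operatorname{Var}\{(1-S)\tau_\theta+\Psi\gamma\mid\mathcal S\}\ \ge\ (1-S)^2\rho_n+(1-S)\Psi\,\Gamma+\frac{\Psi^2}4.$$

The inequality uses three facts:

$$\mathbb E\operatorname{Var}(\tau_\theta\mid\mathcal S)=\rho_n,\qquad \mathbb E\operatorname{Cov}(\tau_\theta,\gamma\mid\mathcal S)=\Gamma/2,\qquad \operatorname{Var}(\gamma\mid\mathcal S)\ge1/4.$$

**4. Averaging.** We have $0\le S\le kB$, $|\Psi|\le kB/2$ and $\mathbb E\Psi=k\nu$. Hence $\mathbb E[(1-S)\Psi]\ge k\nu/2$ and $\mathbb E\Psi^2\ge(k\nu)^2$. It follows that

$$R-\rho_n\ge\frac{k\nu\,\Gamma}2+\frac{(k\nu)^2}4-2kB\rho_n-\frac{7kB}{n^2}-4kB^2.$$

By (15) and Lemma 6, the right side is at least

$$c\,(bn^{-3/4}+b^2)-Cb\,\ell_n^3/n.$$

Since $\ell_n^3=o(n^{1/4})$, the last term is absorbed for $n\ge n_0$, uniformly in $m$ and $d$. ∎

**Proof of Theorem 4.** For large $n$ and integers $0\le k\le n/2$, Theorem 1 gives

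$$\frac{Vk/2-C}{n^2}\le\rho_{n-k}-\rho_n\le\frac{2Vk+C}{n^2}.\tag{17}$$

Theorem 3 gives $\Delta>0$, so $D\ge1$. If $D\le n/2$, then $\Delta\le\rho_{n-D}-\rho_n\le CD/n^2$. In all cases, therefore, $D\ge c\min\{n,1+n^2\Delta\}$.

Conversely, let $k=\lceil2(n^2\Delta+C)/V\rceil$, with $C$ from (17). If $k\le n/2$, then (17) gives $D\le k$. Otherwise $D\le n<2k$. Hence

$$D\asymp\min\{n,\ 1+n^2\Delta\}.$$

Theorems 2 and 3 show that $1+n^2\Delta\asymp1+n^{5/4}b+n^2b^2$, which proves the formula.

The three statements about $D$ are now equivalent to $b=o(n^{-1/2})$, $b=o(n^{-3/4})$ and $b=O(n^{-5/4})$, respectively. By Theorem 1, the stated expansion of $R$ is equivalent to $\Delta=o(n^{-3/2})$. By (2), this holds exactly when $b=o(n^{-3/4})$. ∎

**Proof of Theorem 5.** The lower bound is part of Theorem 3. The upper bound is Lemma 10 combined with Theorem 1. For the last claim, use $\Delta\le1$ and $b\ge\min\{1,d/N\}/\ell_n$. ∎

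**Proof of Theorem 6.** For large $n$ the restricted class contains the one-cell laws, so $R_*\ge\rho_n$. For the upper bound take $L=1$ and $\alpha=C_1/\sqrt n$. Then $U(s)=(1-s)^M$, and every occupied class has $Ms_j\ge2\log n$. Lemma 2 gives $a\le n^{-2}$, and $\eta=100d/N$. Apply Lemma 4. ∎

## References

[S] The source manuscript on the minimax value of outcome annotation in a finite-alphabet causal experiment. Theorem numbers refer to that manuscript.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

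Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics* 21.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Annals of Mathematical Statistics* 41.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications* 25.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

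Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2026). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
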